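# Tight Lower Bounds for Episodic Reinforcement Learning within a Policy Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic tabular reinforcement learning when the learner must play from, and compete with, a given policy set $\Pi$. The corruption robust algorithms of Chen, Du and Jamieson (2021) solve this problem by treating policies as arms. We determine how far their guarantee for a general set can be improved. With $S$ states, $A$ actions and $T$ episodes, the optimal leading term of the regret is $\sqrt{SA\min\{S,\log|\Pi|\}\,T}$, up to logarithms. Restricting the policies can therefore raise the regret by a factor $\sqrt S$, and this already happens for the set of stationary policies. For large sets whose best member is $\alpha$-optimal, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{SAT}+S\sqrt{\alpha AT}+S^2A\})$. A policy elimination algorithm attains these rates and pays only additively for unknown corruptions.

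## 1 Introduction

In episodic reinforcement learning (RL), a learner repeatedly deploys a policy for $H$ steps in an unknown Markov decision process (MDP). Suppose the MDP is stationary and the total reward of an episode is scaled to be at most 1. Then regret $\tilde O(\sqrt{SAT}+S^2A)$ is attainable (Zhang et al., 2021), and the first term is optimal up to logarithms. Algorithms with such guarantees typically plan by dynamic programming, so they choose freely among all policies.

Chen, Du and Jamieson (2021), henceforth CDJ, take another route in order to make the regret additive in an unknown amount of corruption. They fix a finite set $\Pi$ and run a robust bandit algorithm whose arms are its members. The arms are evaluated jointly, from rollouts of members only. CDJ take $\Pi$ to be a net of all policies, but their bound on the regret against the best member uses nothing about $\Pi$ except its size. In our scale, its leading term is
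$$\tilde O\big(H(SA)^{3/2}\sqrt{T\log|\Pi|}\big).$$
They ask whether the techniques behind the optimal rates carry over to this framework. One might expect $\sqrt{SAT}$ to be possible for every set, since a smaller set has fewer policies to tell apart. We show that it is not, and we find the correct rate.

**Our contribution:** Let $d=\min\{S,\log_2|\Pi|\}$, and suppose the best member of $\Pi$ is within $\alpha$ of optimal.

- We prove a regret lower bound of order $\min\{T,\sqrt{SA(1+\alpha d)T}+SAd\}$, together with a version in terms of the policy gap. In particular, the size of the MDP and $\log|\Pi|$ must be *multiplied*. An additive $S^2A$ can be necessary even when $\Pi$ contains an optimal policy.
- We prove a lower bound of order $S\sqrt{AT/\log S}$ for the set of all stationary policies. Learning the best of these $A^S$ policies is polynomially harder than learning the best of all $A^{SH}$ policies.
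- We give a policy elimination algorithm with regret $\tilde O(\sqrt{SA(1+\alpha d)T}+S^2A+SA\,C)$ under an unknown total corruption $C$. Its leading term is optimal up to logarithms. When $d=S$, so is the entire corruption-free part.

The lower bounds use no corruption, so they apply under both of the adversaries considered by CDJ.

**Related Work:** Corruption robust episodic RL was introduced by Lykouris et al. (2021). Wei et al. (2022) improved the quadratic dependence on $C$ in CDJ to a linear one, and Jin et al. (2023) extended this to adversarial losses. Their tabular algorithms use the full policy class.

For the full class, Zhang et al. (2024) obtain $\tilde O(\mathrm{poly}(H)\sqrt{SAT})$ with no $S^2A$ term. At logarithmic horizons, our additive term is therefore also caused by the restriction. A recent preprint (arXiv:2612.21737) shows that the unrestricted regret can exceed $\sqrt{SAT}$. By the upper bound of Zhang et al. (2021), that excess is at most polylogarithmic in the leading term.

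Upper bounds for policy sets commonly carry a factor $\log|\Pi|$ (Wang et al., 2020; Narang et al., 2024). The corresponding contextual bandit lower bound (Agarwal et al., 2012) needs about $\log|\Pi|/\log A$ contexts, so it never exceeds $\sqrt{SAT}$. The hard instances for agnostic RL in Jia et al. (2023) rely on very large state spaces.

The closest lower bounds are those for reward-free exploration (Jin et al., 2020) and uniform offline policy evaluation (Yin and Wang, 2021). Both have an extra factor $S$, which Yin and Wang also show disappears near the empirically optimal policy. In those problems the output must answer exponentially many queries. Our learner has one known reward function and only has to find one policy. To our knowledge, no lower bound polynomially above $\sqrt{SAT}$ was known for this task.

Our constructions use the paired states of Jin et al. (2020), the soft covering argument of Wyner (1975), and the moment matching priors of Lepski et al. (1999) and Cai and Low (2011). Our exploration rule is the $1/n$ bonus of Ménard et al. (2021), whose use on policy sets is discussed in the last appendix of CDJ. The variance analysis follows ideas of Azar et al. (2017) and Zhang et al. (2021). The meta-algorithm combines the random interleaving of Gupta et al. (2019) and CDJ with test-and-restart as in Wei et al. (2022).

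**Structure of the paper:** Section 2 defines the setting. Section 3 states the lower bounds and sketches their analysis. Section 4 gives the matching algorithm. Complete proofs are in the appendix.

## 2 Preliminaries

**Episodic reinforcement learning.** The nominal MDP has a fixed start state $s_0$, a stationary kernel $P$ and stationary mean rewards $r$. Policies are deterministic and may depend on the step. A policy that does not depend on the step is *stationary*.

We write $V_h^\pi$ and $V_h^*$ for the nominal value functions, and $V^\pi,V^*$ for their values at step 1 and state $s_0$. All realized rewards lie in $[0,1]$, and we assume $V_h^*(s)\le1$ for all $s,h$. Rewards and regret in CDJ are $H$ times ours.

**Episodic RL with corruption.** In episode $t$, an adversary may replace the model at step $h$ by $(P_{t,h},r_{t,h})$. It sees the past, but not the learner's current random draw. This is the non-cheated adversary of CDJ. Let
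$$c_{t,h}=\max_{s,a}|r_{t,h}(s,a)-r(s,a)|+\max_{s,a}\|P_{t,h}(\cdot|s,a)-P(\cdot|s,a)\|_1,$$
where only $s=s_0$ counts when $h=1$. Put $c_t=\sum_hc_{t,h}$ and $C=\sum_tc_t$.

**Regret.** The learner knows a set $\Pi$ with $|\Pi|\ge2$ and must choose $\pi_t\in\Pi$, possibly at random. Define
$$V^\Pi=\max_{\pi\in\Pi}V^\pi,\qquad \Delta_\pi=V^\Pi-V^\pi,\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta_{\pi_t}.$$
The *policy gap* $\Delta$ is the smallest positive $\Delta_\pi$ over $\pi\in\Pi$. The learner is given a number $\alpha\in[0,1]$ with $V^*-V^\Pi\le\alpha$. The choice $\alpha=1$ is always valid.

**Other Conventions and Notations.** We write
$$\Gamma=SA(1+\alpha d).$$
At a given state-action pair, $Pf$ and $\mathbb Vf$ are the nominal mean and variance of $f$ at the next state. In the lower bounds, $c>0$ and $S_0$ are absolute constants. The notation $\tilde O$ hides powers of $\log(SAHT/\delta)$, and never hides $\log|\Pi|$.

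## 3 Main Results

### 3.1 The Result for General Policy Sets

**Theorem 1.** *Let $S\ge S_0$, $A\ge2$, $H\ge\log_AS+4$ and $L\ge2\log_2(SA)$, and put $d=\min\{S,L\}$. Let $T\ge1$, $\alpha\in[0,1]$ and $\Delta_0\in(0,1/8]$. There is a set $\Pi$ with $\log_2|\Pi|\le L$ such that, for every learner, some uncorrupted MDP with $V^*-V^\Pi\le\alpha$ and $\Delta\ge\Delta_0$ has*
$$\mathbb E\,\mathrm{Reg}_T\ \ge\ c\,\min\Big\{T,\ \min\Big\{\sqrt{\Gamma T},\frac{\Gamma}{\Delta_0}\Big\}+SAd\Big\}.$$

Take $\alpha=1$ and $\Delta_0$ small. Then no analysis that uses only the size of $\Pi$ can improve the leading term beyond $\sqrt{SAdT}$. For sets as large as the net of CDJ, this is $S\sqrt{AT}$. Any further progress must use the near-optimality of the set, and the theorem quantifies how much that can help.

### 3.2 The Result for Stationary Policies

The sets in Theorem 1 are built from a random code. The same difficulty arises for a standard class.

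**Theorem 2.** *Let $S\ge S_0$, $A\ge2$, $H\ge20(\log_AS+4)$ and $T\ge S^2A\ln S$. Let $\Pi$ be the set of all stationary policies. For every learner, some uncorrupted MDP has*
$$\mathbb E\,\mathrm{Reg}_T\ge c\,S\sqrt{AT/\ln S}.$$

Allowing exploration outside $\Pi$ does not make a good member easier to find.

**Corollary 1.** *Suppose a learner explores for $N$ episodes with arbitrary policies and outputs $\hat\pi\in\Pi$. Suppose also that $\Delta_{\hat\pi}<\epsilon$ with probability at least $1/2$ on every MDP.*

1. *For $S,A,H,L$ as in Theorem 1 and $\epsilon\le1/4$, some set with $\log_2|\Pi|\le L$ forces $N\ge cSAd/\epsilon^2$.*
2. *For $S,A,H$ as in Theorem 2 and $\epsilon\le c/\ln S$, the stationary policies force $N\ge cS^2A/(\epsilon^2\ln S)$.*

### 3.3 Analysis Sketch for Theorems 1 and 2

**Step 1:** A tree lets the policy select one of $K=\Theta(SA)$ exits. All exits lead to the same layer of states. Each exit has its own hidden vector, which tilts the distribution on that layer by a relative amount $\eta$.

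**Step 2:** For Theorem 1, a member of $\Pi$ is an exit together with a codeword. Its value grows with the correlation between the codeword and the exit's vector. One exit carries a codeword, and the others carry random vectors far from the code. A random codeword looks like a random vector until about $d/\eta^2$ samples have been seen. The learner must pay this at a constant fraction of the exits, although its final answer has only $\log_2|\Pi|$ bits.

**Step 3:** For Theorem 2, stationarity replaces the code. The shared layer can be reached early or late, and the better action depends on which occurs. A stationary policy must use one action for both cases. The best value through an exit then depends on the $\ell_1$ norm of its vector, which takes almost linearly many samples in $S$ to estimate.

## 4 The Matching Algorithm and the Results

### 4.1 Algorithms

Let $\iota=\lceil\ln(11SAHT/\delta)\rceil$ and $\kappa=2^{11}\iota^2$. The sub-algorithm evaluates a subset $\Pi'\subseteq\Pi$ from rollouts of its own members.

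> **Algorithm 1: Evaluate$(\Pi',N,\theta)$**
>
> Set $\Lambda=8S\iota+3\theta$ and start with no data. In each of $N$ episodes:
>
> 1. Let $n,\hat r,\hat P$ be the visit counts and empirical model, pooled over steps. Use an arbitrary model where $n=0$. Put $w=\Lambda/n\in(0,\infty]$.
> 2. For each $\pi\in\Pi'$, start from zero at step $H+1$ and compute, at the pair $(s,\pi_h(s))$,
> $$\hat V_h^\pi(s)=\min\{1,\hat r+\hat P\hat V_{h+1}^\pi\},\qquad \hat W_h^\pi(s)=\min\{1,w+\hat P\hat W_{h+1}^\pi\}.$$
> 3. Play a policy in $\Pi'$ that maximizes $\hat W_1^\pi(s_0)$.
>
> Return the values $\hat V^\pi=\hat V_1^\pi(s_0)$ from the episode in which this maximum was smallest.

The meta-algorithm eliminates policies and repeats its earlier evaluations at random times. A disagreement indicates corruption, and the algorithm then restarts with more tolerance.

> **Algorithm 2: Eliminate-and-Check**
>
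> Set $\lambda=96\kappa^2$, $G=\lceil\lambda\Gamma\rceil$, $B=\lambda S^2A$ and $\epsilon_j=2^{-j}$. A *phase* begins with $\Pi_1=\Pi$ and runs epochs $m=1,2,\dots$ as follows.
>
> 1. For $j\le m$, put $\ell_j=G4^j+B2^j$ and $\theta_j=\epsilon_j\ell_j/(4\kappa SA)$. *Job $j$* makes $4\iota$ fresh calls to Evaluate$(\Pi_j,\ell_j,\theta_j)$ in sequence. Its output $v_{m,j}(\pi)$ is the median of their estimates.
> 2. Run $16\iota\ell_m$ episodes. Independently give each to job $j$ with probability $\ell_j/(2\ell_m)$. If no job is drawn, or the drawn job has finished, play any member of $\Pi_m$.
> 3. If a job is unfinished, or $|v_{m,j}(\pi)-v_{j,j}(\pi)|>2\epsilon_j$ for some $j<m$ and $\pi\in\Pi_j$, double $B$ and start a new phase.
> 4. Otherwise set $\Pi_{m+1}=\{\pi\in\Pi_m: v_{m,m}(\pi)\ge\max_{\Pi_m}v_{m,m}-6\epsilon_m\}$.

Since $2\ell_j\le\ell_{j+1}\le4\ell_j$, the probabilities in line 2 sum to at most one.

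### 4.2 Results and Sketch Analysis

**Theorem 3 (Estimation error).** *Fix $N\le T$ and $\alpha'\ge0$. Consider a call of Evaluate, possibly interleaved with other episodes. With probability at least $1-9SAHe^{-\iota}$, the following holds. If the corruption in its episodes totals at most $\theta$, then every $\pi\in\Pi'$ with $V^*-V^\pi\le\alpha'$ satisfies*
$$|\hat V^\pi-V^\pi|\le\kappa\left(\sqrt{\frac{SA(1+\alpha'd)}N}+\frac{SA(S+\theta)}N\right).$$

**Proof Sketch:** Write $V_h^\pi=V_h^*-(V_h^*-V_h^\pi)$. Only the second part needs a union bound over policies, which costs a factor $d$. Its total variance along a trajectory is at most $2\alpha'$.

**Theorem 4 (Regret).** *Let $V^*-V^\Pi\le\alpha$. Without knowing $C$ or $\Delta$, Algorithm 2 guarantees, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le\tilde O\Big(\min\Big\{\sqrt{\Gamma T},\frac\Gamma\Delta\Big\}+S^2A+SA\,C\Big).$$

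Since $\mathrm{Reg}_T\le T$ always, Theorem 1 is tight up to logarithms for all $T,\alpha,\Delta_0$ when $L\ge S$. For smaller $L$, it is tight once the leading term exceeds $S^2A$. Theorem 2 is also tight up to logarithms.

Taking $\Pi$ to be all policies and $\alpha=0$ gives the leading term $\sqrt{SAT}$. So the question of CDJ has a two-part answer. Policy elimination attains the unrestricted leading term when $\alpha d=\tilde O(1)$, and in the worst case no learner confined to $\Pi$ attains it otherwise.

## 5 Discussion

When $\log|\Pi|\ll S$, our bounds place the additive term between $SAd$ and $S^2A$, and we do not know its order. We make no claim that the coefficient $SA$ of the corruption is optimal. Algorithm 2 needs an upper bound $\alpha$ in order to benefit from a near-optimal set. Like the algorithms of CDJ, it also enumerates $\Pi$.

## A Organization of Appendix

Appendix B proves Theorems 1 and 2 and Corollary 1. Appendix C proves Theorem 3, and Appendix D deduces Theorem 4.

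## B Analysis for the Lower Bounds

### B.1 The Common Construction

Fix an integer $J\le S/8$ and $q,\eta\in(0,1]$. From $s_0$, every action leads to the root of a tree with probability $q$, and to a *side state* otherwise.

The tree has $\lfloor S/8\rfloor$ leaves, all at depth $D=\lceil\log_A\lfloor S/8\rfloor\rceil$. At an inner node, the action selects a child deterministically. Such a tree needs at most $3S/8$ nodes. An *exit* is a leaf-action pair, so there are $K=A\lfloor S/8\rfloor\ge SA/9$ exits. Every policy selects one exit.

Exit $i$ has a hidden vector $\xi_i\in[-1,1]^J$. It leads to the *signal state* $(j,\sigma)\in[J]\times\{\pm1\}$ with probability
$$\frac{1+\eta\sigma\xi_{ij}}{2J}.$$
This state is reached at step $D+3\le H$. The index $j$ is uniform whatever $\xi_i$ is.

We add an absorbing sink and, in Section B.4, one further state. We then pad to $S$ states with unreachable ones. Unspecified rewards are zero, and unspecified transitions go to the sink. Only the vectors $\xi_i$ are unknown.

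For a prior $\mu$ on $[-1,1]^J$, let $\mu^{(n)}$ be the law of $n$ samples from an exit whose vector is drawn once from $\mu$. Given priors $\mu_0,\mu_1$, the *planted instance* draws $I$ uniformly from $[K]$. It then independently draws $\xi_I\sim\mu_1$ and $\xi_i\sim\mu_0$ for $i\ne I$.

### B.2 Auxiliary Lemmas

**Lemma 1 (Planting).** *Suppose $\mathrm{TV}(\mu_0^{(n)},\mu_1^{(n)})\le1/4$ for some $n\ge1$. Suppose also that, in the planted instance, every member of $\Pi$ selecting an exit other than $I$ has $\Delta_\pi\ge\epsilon$. Then every learner has*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac\epsilon{64}\min\Big\{T,\frac{Kn}q\Big\}.$$
*Moreover, after at most $Kn/(8q)$ episodes with arbitrary policies, any guess of $I$ is correct with probability less than $1/2$.*

*Proof.* Let $N\le Kn/(8q)$. Consider first the null experiment, in which $\xi_I$ is also drawn from $\mu_0$. There $I$ is independent of the learner's run. Since $K\ge16$, Markov's inequality gives three bounds for the first $N$ episodes:

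- Exit $I$ is sampled more than $n$ times with probability at most $qN/(Kn)\le1/8$.
- More than $N/2$ policies select $I$ with probability at most $2/K\le1/8$.
- A final guess equals $I$ with probability at most $1/16$.

Couple the null and planted experiments so that they share $I$, the learner's coins and all randomness outside exit $I$. The first $n$ samples of exit $I$ can be made equal with probability at least $3/4$. The two runs then coincide except with probability $1/4+1/8$. This proves the claim about guessing.

It also shows that, with probability at least $1/2$, at least $N/2$ planted episodes select another exit. For $N\le T$, the expected regret is thus at least $\epsilon N/4$. Take $N=\min\{T,\lfloor Kn/(8q)\rfloor\}$. ∎

The expectation here includes the draw of the instance, so the bound also holds for some fixed MDP.

**Lemma 2 (A code that looks uniform).** *Let $k\ge16$, $J=16k$ and $n\eta^2\le k/8$. There are a set $X\subset\{\pm1\}^J$ of size $2^k$ and a prior $\mu_0$ such that:*

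1. *$\langle x,x'\rangle\le J/2$ for distinct $x,x'\in X$;*
2. *$\langle x,\xi\rangle\le J/2$ for all $x\in X$ and all $\xi$ in the support of $\mu_0$;*
3. *the uniform prior $\mu_1$ on $X$ satisfies $\mathrm{TV}(\mu_0^{(n)},\mu_1^{(n)})\le1/4$.*

*Proof.* Let $\bar\mu$ be uniform on $\{\pm1\}^J$, and draw the $2^k$ codewords independently from $\bar\mu$. Condition on the $n$ sampled indices. Let $Q_\xi$ be the law of the $n$ signs given $\xi$. Let $Q$ and $Q_X$ be its averages over $\bar\mu$ and over the codewords. By independence of the codewords,
$$\mathbb E_X\,\chi^2(Q_X\|Q)\le2^{-k}\,\mathbb E_{\xi\sim\bar\mu}\sum_y\frac{Q_\xi(y)^2}{Q(y)}.$$

The last expectation factorizes over the coordinates. Consider a coordinate sampled $p$ times, and let $Q_\pm$ be the two possible laws of its signs. Its factor is
$$1+\frac12\sum_y\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le1+\sum_y\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2=3-2(1-\eta^2)^{p/2}\le1+2p\eta^2.$$
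The product of the factors is at most $e^{2n\eta^2}\le e^{k/4}$. Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and averaging over the indices,
$$\mathbb E_X\,\mathrm{TV}(\bar\mu^{(n)},\mu_1^{(n)})\le\tfrac12(e^{1/4}/2)^{k/2}\le\tfrac1{64}.$$
So this distance is at most $1/8$ with probability at least $7/8$.

By Hoeffding's inequality, a uniform vector has inner product above $J/2$ with a fixed sign vector with probability at most $e^{-2k}$. Property 1 therefore fails with probability at most $4^ke^{-2k}<1/8$. Fix a code for which both good events hold. In particular, its codewords are distinct.

Let $\mu_0$ be $\bar\mu$ conditioned on property 2. Then $\mathrm{TV}(\mu_0,\bar\mu)\le2^ke^{-2k}\le1/8$, which gives property 3. ∎

### B.3 Proof for Theorem 1

Let $k=\lfloor\min\{S/128,L/2\}\rfloor$ and $J=16k$. For large $S_0$, we have $k\ge16$ and $k\ge d/256$. We use three families of instances.

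**Case 1: the term with $\alpha SAd$.** Let $n=\lfloor k/(8\eta^2)\rfloor\ge k/(16\eta^2)$, and take $X,\mu_0,\mu_1$ from Lemma 2. At every signal state, action 1 pays 1 and the other actions pay 0.

For $i\in[K]$ and $x\in X$, the policy $\pi_{i,x}$ selects exit $i$ and plays action 1 at $(j,\sigma)$ exactly when $\sigma=x_j$. Let $\Pi$ consist of these policies. Then $\log_2|\Pi|=\log_2K+k\le L$, and
$$V^{\pi_{i,x}}=\frac q2\Big(1+\eta\frac{\langle\xi_i,x\rangle}J\Big),\qquad V^*=q.$$
In the planted instance, the best member is $\pi_{I,\xi_I}$. By Lemma 2, every other member has gap at least $q\eta/4$. Also $V^*-V^\Pi=q(1-\eta)/2$.

For $0<\epsilon\le\alpha/4$, choose $q=\alpha$ and $\eta=4\epsilon/\alpha$. Then $V^*-V^\Pi\le\alpha$ and $\Delta\ge\epsilon$. Lemma 1 gives
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\{\epsilon T,\ \alpha SAd/\epsilon\}.\tag{1}$$

**Case 2: the additive term.** Use the same construction with $q=\eta=1$. Now $V^*=V^\Pi$ and $\Delta\ge1/4$. Lemma 1 gives
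$$\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,\ SAd\}.\tag{2}$$

**Case 3: the term with $SA$.** This is the usual bandit instance. Take $J=q=1$ and $\eta=2\epsilon$, where $\epsilon\le1/8$. Every action pays 1 at $(1,+1)$ and 0 at $(1,-1)$. Let $\Pi$ contain one policy per exit, and let $\mu_0,\mu_1$ be the point masses at 0 and 1. Then $V^*=V^\Pi$ and $\Delta=\epsilon$.

For $n=\lfloor1/(5\eta^2)\rfloor$, the total variation distance is at most $\frac12\sqrt{(1+\eta^2)^n-1}\le1/4$. Lemma 1 gives
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\{\epsilon T,\ SA/\epsilon\}.\tag{3}$$

**Combining the cases.** Let $Z=\max\{SA,\alpha SAd\}\ge\Gamma/2$ and $\epsilon=\max\{\Delta_0,\sqrt{Z/T}\}$. Then
$$\min\{\epsilon T,Z/\epsilon\}=Z/\epsilon=\min\{\sqrt{ZT},Z/\Delta_0\}.$$
If $\epsilon$ lies in the range allowed by the corresponding bound, (1) or (3), use the larger of that bound and (2). Otherwise $Z/\epsilon\le8SAd$, and (2) alone suffices. ∎

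### B.4 Proof for Theorem 2

**The MDP.** Take $J=\lfloor S/8\rfloor$ and $q=1/2$. At each step, the side state moves to a uniform signal state with probability $1/H$, and otherwise stays put. Let $\tau$ be the step at which a signal state is reached. Its law depends on neither the policy nor the hidden vectors. Define
$$\rho=\mathbb E\big[(H-\tau)/H\ \big|\ \tau\le H\big].$$

At a signal state, action 1 pays nothing and moves to an absorbing state that pays $1/H$ per step. It thus earns $(H-\tau)/H$. Every other action pays $\rho$ and moves to the sink. The total reward is at most 1 from every state.

For an arrival through the tree, the advantage of action 1 is
$$\beta=\frac{H-D-3}H-\rho=\mathbb E\Big[\frac{\tau-D-3}H\ \Big|\ \tau\le H\Big].$$
On the side branch, each value $3\le\tau\le H$ has probability at least $1/(eH)$. Hence $\tau\in[H/2,H]$ with probability at least $1/(2e)$ on that branch. The tree branch contributes zero to the last expectation, and $D+3\le H/20$. Therefore
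$$\beta\ge\frac12\Big(\frac1{4e}-\frac1{20}\Big)\ge\frac1{50}.$$

A stationary policy selects an exit $i$ and a set $Y$ of signal states at which to play action 1. Its value is
$$\rho\Pr(\tau\le H)+\mathbb E\Big[\Big(\frac{H-\tau}H-\rho\Big)\mathbf 1\{\tau\le H,\ s_\tau\in Y\}\Big].$$
If $\xi_i=0$, then $s_\tau$ is independent of $\tau$, and the second term vanishes by the choice of $\rho$. Only the tree branch depends on $\xi_i$. So in general the second term equals $\frac{\beta\eta}{4J}\sum_{(j,\sigma)\in Y}\sigma\xi_{ij}$. Maximizing over $Y$, the best stationary value through exit $i$ is
$$\rho\Pr(\tau\le H)+\frac{\beta\eta}{4J}\|\xi_i\|_1.\tag{4}$$

**The priors.** We use the following published fact. It is Lemma 1 of Cai and Low (2011), combined with Bernstein's estimate for the polynomial approximation of $|t|$ quoted there.

> There is $c_0>0$ such that, for every even $k\ge2$, some probability measures $\nu_0,\nu_1$ on $[-1,1]$ have equal moments up to order $k$ and satisfy $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_0/k$.

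Let $k$ be the smallest even integer with $2^k\ge8J$, and put $\gamma=c_0/k$. For $b\in\{0,1\}$, let $\mu_b$ be $\nu_b^{\otimes J}$ conditioned on $\|\xi\|_1/J$ lying within $\gamma/4$ of its mean. By Hoeffding's inequality, this conditioning removes mass at most $2e^{-J\gamma^2/8}\le1/16$ for large $S_0$.

By (4), every stationary policy that avoids exit $I$ in the planted instance has gap at least
$$\epsilon=\eta\gamma/400.$$

**Indistinguishability.** Let $n=\lfloor kJ/(4e\eta^2)\rfloor$. Consider first the unconditioned priors, and fix the sampled indices. The signs of different coordinates are then independent.

For a coordinate sampled $p$ times, the density of its signs relative to the uniform law is
$$\int\prod_{l=1}^p(1+\eta t\sigma_l)\,d\nu_b(t)=\sum_{U\subseteq[p]}\eta^{|U|}\Big(\int t^{|U|}d\nu_b\Big)\prod_{l\in U}\sigma_l.$$
The moments of $\nu_0$ and $\nu_1$ agree up to order $k$, and differ by at most 2 beyond it. By Cauchy–Schwarz and Parseval's identity, the two laws for this coordinate are within total variation distance $\big(\sum_{l>k}\binom pl\eta^{2l}\big)^{1/2}$.

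Now $p\sim\mathrm{Bin}(n,1/J)$, so for $l>k$,
$$\mathbb E\binom pl\eta^{2l}=\binom nl\Big(\frac{\eta^2}J\Big)^l\le\Big(\frac{en\eta^2}{lJ}\Big)^l\le4^{-l}.$$
Jensen's inequality and a sum over coordinates bound the full distance by $J2^{-k}\le1/8$. Conditioning the two priors adds at most $1/8$. Thus Lemma 1 applies.

**Conclusion.** Choose $\eta=\sqrt{KJk/T}$, which is at most 1 by the assumption on $T$. Then $n=\lfloor T/(4eK)\rfloor$ and $Kn/q\ge T/(4e)$. Lemma 1 gives regret of order at least
$$\frac{\eta T}k=\sqrt{\frac{KJT}k}\ge c\,S\sqrt{\frac{AT}{\ln S}}.\qquad∎$$

### B.5 Proof for Corollary 1

A successful output selects exit $I$, so Lemma 1 forces $N>Kn/(8q)$.

For part 1, use Case 1 of Section B.3 with $q=1$ and $\eta=4\epsilon$. Then $Kn$ is of order $SAd/\epsilon^2$.

For part 2, use Section B.4 with $\eta=400\epsilon/\gamma\le1$. Then $Kn$ is of order $KJ/(k\epsilon^2)$. ∎

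## C Analysis for the Evaluate Sub-algorithm

### C.1 Auxiliary Lemmas

Let $\psi(x)=x+x^2$.

**Lemma 3.** *Let $f$ be $[0,1]$-valued, $x\in[0,1]$ and $b\ge0$. If $x\le b+Pf+\frac13\mathbb Vf$, then $\psi(x)\le3b+P\psi(f)$.*

*Proof.* On $[0,1]$, $\psi$ is increasing and 3-Lipschitz. Hence $\psi(x)\le\psi(Pf)+3b+\mathbb Vf$. Finally, $\psi(Pf)+\mathbb Vf=P\psi(f)$. ∎

**Lemma 4.** *Let $f_1,\dots,f_H$ be $[0,1]$-valued and $f_{H+1}=0$. Suppose $Pf_{h+1}\le f_h(s)$ at every pair $(s,\pi_h(s))$. Then $\mathbb E^\pi\sum_h\mathbb Vf_{h+1}\le2f_1(s_0)$ in the nominal MDP.*

*Proof.* Shifting the index in the sum of second moments gives
$$\mathbb E^\pi\sum_h\mathbb Vf_{h+1}\le\mathbb E^\pi\sum_h\big[f_h(s_h)^2-(Pf_{h+1})^2\big]\le2\,\mathbb E^\pi\sum_h\big[f_h(s_h)-Pf_{h+1}\big]=2f_1(s_0).\qquad∎$$

**Lemma 5.** *Fix a state-action pair, a $[0,1]$-valued $f$, $u\in(0,1]$ and $x>0$. With probability at least $1-2e^{-x}$, whenever $n\ge1$ and the call's corruption so far is at most $\theta$,*
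$$|(\hat P-P)f|\le u\mathbb Vf+\frac{x/u+3\theta}n.$$
*The same statement holds for $|\hat r-r|$, with $r$ in place of $\mathbb Vf$.*

*Proof.* At a visit in episode $t$ and step $h$, put $X=f(s')-Pf$, where $s'$ is the next state. Under the nominal kernel, $\mathbb Ee^{\pm uX}\le1+u^2\mathbb Vf$. The variable $e^{\pm uX}$ ranges over an interval of length at most $3u$. Its actual conditional mean is therefore at most $1+u^2\mathbb Vf+3uc_{t,h}$.

So the product over visits of $\exp(\pm uX-u^2\mathbb Vf-3uc_{t,h})$ is a nonnegative supermartingale. Ville's inequality gives the claim.

For rewards, convexity bounds the moment generating function by that of a Bernoulli variable with the same mean. That variable is within total variation $c_{t,h}$ of $\mathrm{Bernoulli}(r)$, whose variance is at most $r$. The same argument applies. ∎

### C.2 High Probability Events

Put $U_h^\pi=V_h^*-V_h^\pi$ and
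$$z=\min\Big\{1,\ \iota\sqrt{\frac{SA}{N(1+\alpha'd)}}\Big\}.$$
Throughout, assume that the call's corruption is at most $\theta$.

Apply Lemma 5 with $x=2S\iota$ to the $(HT+1)^S$ functions whose values are multiples of $1/(HT)$. Rounding any $f$ down to this grid changes $(\hat P-P)f$ by at most $1/n$, and raises $\mathbb Vf$ by at most $2/n$. So for fixed $u$, except with probability $2SAe^{-\iota}$, all visited pairs and all $[0,1]$-valued $f$ satisfy
$$|(\hat P-P)f|\le u\mathbb Vf+\frac{2S\iota/u+3\theta+3}n.\tag{5}$$
Taking $u=1/3$ gives
$$|(\hat P-P)f|\le\tfrac13\mathbb Vf+w.\tag{6}$$

Next take $u=\min\{1,zd\}$. If $d=S$, use (5). Otherwise use Lemma 5 with $x=2d\iota$, and a union bound over pairs, steps and the $2^d$ policies. In both cases, except with probability $2SAHe^{-\iota}$,
$$|(\hat P-P)U_{h+1}^\pi|\le zd\,\mathbb VU_{h+1}^\pi+\frac{2\iota/z+\Lambda}n\qquad\text{for all }\pi\in\Pi.$$

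Finally, apply Lemma 5 with $u=z$ and $x=\iota$ to the rewards and to each $V_{h+1}^*$. Let $\Sigma_h^\pi=r+\mathbb VV_{h+1}^*+d\,\mathbb VU_{h+1}^\pi$. Adding the three bounds gives
$$|\hat r-r|+|(\hat P-P)V_{h+1}^\pi|\le z\Sigma_h^\pi+\frac{4\iota/z+3\Lambda}n.\tag{7}$$
Together, (6) and (7) fail with probability at most $8SAHe^{-\iota}$.

### C.3 Proof for Theorem 3

**Step 1: $\hat W$ controls the error.** Fix an episode and a policy $\pi\in\Pi'$ with $V^*-V^\pi\le\alpha'$. Define
$$e_h=|\hat V_h^\pi-V_h^\pi|,\qquad M=4+\frac{4\iota}{z\Lambda},\qquad f_h=(e_h-M\hat W_h^\pi)_+.$$
Both $e_h$ and $f_h$ take values in $[0,1]$.

If $\hat W_h^\pi(s)=1$, then $f_h(s)=0$. Otherwise $n\ge1$ and $\hat W_h^\pi(s)=w+\hat P\hat W_{h+1}^\pi$. Clipping at 1 cannot increase the error, so (7) gives
$$e_h(s)\le z\Sigma_h^\pi+(M-1)w+\hat Pe_{h+1}.$$
Subtracting $M\hat W_h^\pi(s)$ and using (6),
$$e_h(s)-M\hat W_h^\pi(s)\le z\Sigma_h^\pi-w+\hat Pf_{h+1}\le z\Sigma_h^\pi+Pf_{h+1}+\tfrac13\mathbb Vf_{h+1}.$$
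In either case, Lemma 3 yields $\psi(f_h(s))\le3z\Sigma_h^\pi+P\psi(f_{h+1})$.

Both $V_h^*$ and $U_h^\pi$ satisfy the hypothesis of Lemma 4. Hence $\mathbb E^\pi\sum_h\Sigma_h^\pi\le3+2\alpha'd$. Unrolling the recursion gives
$$|\hat V_1^\pi(s_0)-V^\pi|\le M\hat W_1^\pi(s_0)+9z(1+\alpha'd).\tag{8}$$

**Step 2: $\hat W$ becomes small.** Consider an episode $t$ of the call. Put $F_h=\psi(\hat W_h^{\pi_t})/2\in[0,1]$. By (6) and Lemma 3,
$$F_h(s)\le3w+PF_{h+1}\le3w+c_{t,h}+P_{t,h}F_{h+1}.$$

Along the realized trajectory, let $x_h=3w(s_h,a_h)+c_{t,h}$ and $Y_t=\min\{1,\sum_hx_h\}$. Unroll the inequality until the first step at which the running sum reaches 1, and use $F_h\le1$ at that step. This gives $F_1(s_0)\le2\mathbb E_tY_t$, where $\mathbb E_t$ conditions on everything before the trajectory is drawn. Thus $\hat W_1^{\pi_t}(s_0)\le4\mathbb E_tY_t$.

Since $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$, we have $\sum_t\mathbb E_tY_t\le2\sum_tY_t+2\iota$, except with probability $e^{-\iota}$.

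To bound $\sum_tY_t$, consider a pair with count $n\ge1$ that is visited $v$ times in an episode. It contributes at most
$$\min\{1,3\Lambda v/n\}\le3\Lambda\log_2(1+v/n).$$
These logarithms telescope over episodes. The episode of the pair's first visit contributes at most 1. Therefore
$$\sum_tY_t\le\theta+3\Lambda SA\big(1+\log_2(HT)\big)\le\theta+6\Lambda SA\iota.$$
The played policy maximizes $\hat W$. So in the episode used for the output, every $\pi\in\Pi'$ has $\hat W_1^\pi(s_0)\le56\Lambda SA\iota/N$.

**Step 3: conclusion.** Substitute this into (8), and use $\iota/z\le\iota+\sqrt{N(1+\alpha'd)/(SA)}$. The error is at most
$$233\,\iota\sqrt{\frac{SA(1+\alpha'd)}N}+\frac{224(\Lambda+\iota)SA\iota}N.$$
Since $\Lambda+\iota\le9\iota(S+\theta)$, the theorem follows. ∎

## D Regret Analysis for Theorem 4

### D.1 High Probability Events

Within a phase, let $C_m$ be the corruption in epoch $m$. An estimate is *$\epsilon$-accurate* if it is within $\epsilon$ of $V^\pi$ on its whole domain.

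**Lemma 6.** *With probability at least $1-\delta$, in every completed epoch $m$ all jobs finish. Moreover, $v_{m,j}$ is $\epsilon_j$-accurate whenever*
$$\max_{\pi\in\Pi_j}\Delta_\pi\le24\epsilon_j\quad\text{and}\quad4\kappa SA\,C_m\le\epsilon_j\ell_m.\tag{9}$$

*Proof.* Job $j$ needs $4\iota\ell_j$ episodes and is offered twice as many in expectation. By a Chernoff bound, it finishes except with probability $e^{-\iota}$.

Apply Theorem 3 to each of its calls with $\alpha'=\alpha+24\epsilon_j$. We have
$$\ell_j\ge\lambda SA(1+\alpha d+S\epsilon_j)/\epsilon_j^2.$$
So the square root term in Theorem 3 contributes at most $\epsilon_j/2$. The terms with $S$ and $\theta_j$ each contribute at most $\epsilon_j/4$. Under the first condition in (9), every call with corruption at most $\theta_j$ is therefore $\epsilon_j$-accurate.

Let $Z_t=\mathbf 1\{\text{job }j\text{ is drawn at }t\}\min\{1,c_t/\theta_j\}$. The number of calls with corruption above $\theta_j$ is at most $\sum_tZ_t$. The adversary fixes $c_t$ without seeing the draw, and $\mathbb Ee^Z\le e^{2\mathbb EZ}$ for $Z\in[0,1]$. So, except with probability $e^{-\iota}$,
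$$\sum_tZ_t\le\frac{\ell_jC_m}{\ell_m\theta_j}+\iota=\frac{4\kappa SA\,C_m}{\epsilon_j\ell_m}+\iota.$$
Under (9), this is at most $1+\iota<2\iota$. More than half of the calls are then accurate, and so is their median.

At most $T$ calls receive an episode, and completed epochs contain at most $T$ jobs in total. The overall failure probability is at most $11SAHTe^{-\iota}\le\delta$. ∎

### D.2 Proof for Main Theorem

Assume the event of Lemma 6 and fix a phase. Let $i$ be its first completed epoch for which $v_{i,i}$ is not $3\epsilon_i$-accurate. Put $i=\infty$ if there is none.

**The sets up to level $i$.** For $j\le i$, the set $\Pi_j$ contains a best member of $\Pi$, and all its gaps are at most $24\epsilon_j$. This is clear for $j=1$. For the induction step, elimination with a $3\epsilon_j$-accurate estimate keeps a best member and leaves only gaps of at most $12\epsilon_j=24\epsilon_{j+1}$.

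**An undetected error requires corruption.** Suppose $i<\infty$. Let $m=i$, or let $m>i$ be an epoch that passes the test in line 3. Then $v_{m,i}$ is within $2\epsilon_i$ of $v_{i,i}$, so it is not $\epsilon_i$-accurate. The first condition in (9) holds at level $i$, so the second must fail:
$$\epsilon_i\ell_m<4\kappa SA\,C_m.\tag{10}$$

**The regret of epoch $m$.** Assign level $j$ to the episodes used by job $j$, and level $m$ to all others. Level $j$ has at most $16\iota\ell_j$ episodes.

Levels above $i$ occur only when $m>i$, and they play members of $\Pi_i$. By (10) for epoch $m-1$, their total regret is at most
$$24\epsilon_i\cdot16\iota\ell_m\le1536\,\iota\,\epsilon_i\ell_{m-1}=\tilde O(SA\,C_{m-1}).$$

A level $j\le i$ costs at most $384\iota(G2^j+B)$, and it costs nothing if $24\epsilon_j<\Delta$. For $m\ge2$, the previous epoch was completed, so $G2^m\le\sqrt{GT}$. For $m=1$, we use $G\le2B$. These levels therefore cost
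$$\tilde O\big(\min\{\sqrt{GT},G/\Delta\}+B\big).$$

**Summing over phases.** Suppose a phase has corruption at most $B/(4\kappa SA)$. Since $\epsilon_j\ell_m\ge B$ for $j\le m$, the second condition in (9) always holds. Then (10) forces $i=\infty$. All outputs are accurate, so no test fails.

Every phase that ends in a restart thus has corruption above $B/(4\kappa SA)$. It follows that the values of $B$ over all phases sum to at most $\lambda S^2A+8\kappa SA\,C$.

There are $O(\log 2T)$ phases, each with $O(\log 2T)$ epochs. Summing the epoch bounds and using $G=\tilde O(\Gamma)$ proves Theorem 4. ∎
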